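\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\F{{\mathcal{F}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[]{How far can Markov gradient descent wander?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Markov gradient descent (SMGD) trains low-bit models directly on a lattice. Its error analysis is conditioned on the event that no gradient coordinate exceeds the normalizer $\eta$. We ask whether some $\eta$ makes this event certain for all time. For smooth strongly convex costs and bounded gradient errors, the answer is yes. However, for every condition number $\kappa>1$, the required $\eta$ can be exponential in the dimension $n$, even with exact gradients and the best starting point. If $\beta$ is the worst-case growth factor of $\eta^2$ per dimension, then $\beta-1$ is comparable to $(\sqrt\kappa-1)^2$. For quadratic costs it is comparable to $S(\kappa)-1$, where $S$ is Specht's ratio. Both estimates are asymptotically exact as $\kappa\to1$.
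\end{abstract}

\maketitle

\section{Introduction}

A quantized network can be trained with little memory if its weights never leave the quantization lattice $\alpha\Z^n$. Ashbrock and Powell \cite{AP}, building on a halftoning algorithm of Shen \cite{Shen}, proposed stochastic Markov gradient descent (SMGD) for this purpose. Given an estimate $G$ of the gradient of the cost $f$, the method moves the $i$th weight one lattice spacing against the sign of $G_i$ with probability
$$\min(|G_i|/\eta,\,1).$$
The update is unbiased as long as $\|G\|_\infty\le\eta$. The error bounds in \cite{AP} are conditioned on this event, and \cite[Section 4.2]{AP} supposes that it has probability one.

It is not clear that any normalizer $\eta$ can achieve this. The gradient of a strongly convex cost is unbounded, and a step of fixed length may increase the cost. Raising $\eta$ does not obviously help, since it lets more coordinates stand still while the others move, and so it creates new trajectories. This leads to two questions:
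\begin{itemize}
\item Is there a normalizer for which the update probabilities are never truncated?
\item If so, how large must it be?
\end{itemize}
With exact gradients, the iterates drift toward the minimizer outside a ball of radius $\kappa\alpha\sqrt n/2$, where $\kappa$ is the condition number \cite[Corollary 6.5]{AP}. One might therefore expect an answer that is polynomial in $n$. In fact it is exponential for every $\kappa>1$.

Earlier analyses of lattice-valued training do not address these questions. Li et al.\ \cite{Li} study stochastic rounding as a Markov chain under uniform moment or tail bounds on the gradients. Xu et al.\ \cite{Xu} work on a finite grid and assume that no truncation occurs. Kim and Park \cite{KP} consider quadratics on a fixed finite grid, and show that the time needed to hit a grid minimizer can be exponential in $n$ for well-conditioned Hessians. Our examples with $\kappa$ near one share an ingredient with theirs, namely that a matrix of small norm can have rows of large $\ell_1$ norm.

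The closest results come from the theory of the perceptron. If $f$ is quadratic and one coordinate moves at a time, then the residual performs perceptron updates on nonseparable data. It is then bounded by the cycling theorem of Block and Levin \cite{BL}. Amaldi and Hauser \cite{AH} quantified that bound in terms of the data, and Harks \cite{Harks} recently treated greedy variants. The cycling theorem concerns a finite system of linear inequalities, whereas the surfaces $\partial_if=0$ of a general cost are curved. To our knowledge, neither boundedness for general costs nor the growth rate at a fixed condition number has been established before.

This paper contributes the following.
\begin{itemize}
\item We construct a function that never increases along any trajectory of SMGD. It bounds the cost independently of $\eta$, and it gives an explicit normalizer that rules out truncation, see Theorem \ref{upper} and Corollary \ref{safe}.
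\item We determine the exponential growth rate of the smallest such normalizer, up to an absolute constant for all $\kappa$ and exactly to leading order as $\kappa\to1$, see Theorem \ref{main}.
\item We show that quadratics are not the worst case. General costs double the exponent as $\kappa\to1$, and they raise the growth factor from order $\kappa/\log\kappa$ to order $\kappa$ as $\kappa\to\infty$, see Theorems \ref{large} and \ref{small}.
\end{itemize}
Section \ref{background} recalls the algorithm and two facts about convex functions. Section \ref{critical} defines the critical normalizer and states the main theorem. Section \ref{upper-sec} proves the upper estimates and describes the resulting Markov chain. Sections \ref{large-sec} and \ref{small-sec} prove the lower estimates for large and small condition numbers.

\section{Background: SMGD and strongly convex costs}\label{background}

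Let $[n]=\{1,\dots,n\}$, let $e^1,\dots,e^n$ be the standard basis, and let $\|\cdot\|$ denote the Euclidean norm or the associated operator norm. For $0<\mu<L$, write $\F_{\mu,L}$ for the class of $\mu$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. Put $\kappa=L/\mu$, and let $x^*$ be the minimizer of $f\in\F_{\mu,L}$.

Starting from $x^0\in\alpha\Z^n$, SMGD computes an estimate $G^t$ of $\nabla f(x^t)$ and sets
\begin{equation}\label{smgd}
x^{t+1}_i=x^t_i-\alpha\,\sgn(G^t_i)\,\Delta^t_i,\qquad \Delta_i^t\in\{0,1\}.
\end{equation}
Given $G^t$ and the past, we take the $\Delta^t_i$ to be independent, with means $\min(|G^t_i|/\eta,1)$. As in \cite{AP}, $\mathcal E^t$ is the event $\|G^t\|_\infty\le\eta$, and \emph{Markov gradient descent} (MGD) is the case $G^t=\nabla f(x^t)$.

We use two known facts. First, if $\varphi$ is convex with $\ell$-Lipschitz gradient and $p=\nabla\varphi(x)-\nabla\varphi(y)$, then
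\begin{equation}\label{coco}
\|p\|^2\le\ell\langle p,x-y\rangle,\qquad
\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\ge\frac{\|p\|^2}{2\ell},
\end{equation}
see \cite[Theorem 2.1.5]{Nesterov}. For $f\in\F_{\mu,L}$, this applies to $f$ with $\ell=L$ and to $f-\frac\mu2\|\cdot\|^2$ with $\ell=L-\mu$. Second, the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Theorem 4]{THG} characterizes the values and gradients of functions in $\F_{\mu,L}$ by inequalities between pairs of points. It has the following consequence.

\begin{lemma}[\cite{THG}]\label{interp}
Let a value and a gradient be prescribed at each point of a finite subset of $\R^n$. If the data at every two points are matched by some function in $\F_{\mu,L}$, then a single function in $\F_{\mu,L}$ matches all of the data.
\end{lemma}

\section{The critical normalizer}\label{critical}

Fix $f\in\F_{\mu,L}$. A \emph{step} replaces a lattice point $x$ by $x-\alpha\sum_{i\in\Omega}\sgn(\partial_if(x))e^i$ for some $\Omega\subset[n]$. A step with $\Omega=\{i\}$ is a \emph{move} in coordinate $i$. Let $\mathcal R(x)$ be the set of points that can be reached from $x$ by finitely many steps. This set does not depend on $\eta$.

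\begin{lemma}\label{core}
If $x^\circ$ minimizes $f$ over $\alpha\Z^n$, then $x^\circ\in\mathcal R(x)$ for every $x\in\alpha\Z^n$. Consequently, $\mathcal C=\mathcal R(x^\circ)$ is the intersection of all the sets $\mathcal R(x)$.
\end{lemma}

\begin{proof}
If $x\neq x^\circ$, strong convexity gives $\langle\nabla f(x),x^\circ-x\rangle<f(x^\circ)-f(x)\le0$. Thus $\partial_if(x)(x_i^\circ-x_i)<0$ for some $i$, and the move in coordinate $i$ reduces $\|x-x^\circ\|_1$ by $\alpha$.
\end{proof}

Define
$$\eta_*(f,x^0)=\sup_{x\in\mathcal R(x^0)}\|\nabla f(x)\|_\infty,\qquad
\eta_*(f)=\sup_{x\in\mathcal C}\|\nabla f(x)\|_\infty=\min_{x^0}\eta_*(f,x^0).$$
We call $\eta_*(f)$ the \emph{critical normalizer}. Corollary \ref{chain} will show that for $\eta\le\eta_*(f)$, the update probabilities of MGD saturate infinitely often from every starting point.

Replacing $f(x)$ by $f(\alpha x)/(L\alpha^2)$ reduces to the case $\alpha=L=1$ and divides $\eta_*$ by $L\alpha$. With $\alpha=1$, define
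$$M_n(\kappa)=\sup_{f\in\F_{1/\kappa,1}}\eta_*(f),\qquad
\beta(\kappa)=\liminf_{n\to\infty}M_n(\kappa)^{2/n}.$$
Define $M^{\rm q}_n(\kappa)$ and $\beta_{\rm q}(\kappa)$ in the same way using only quadratic $f$. All four quantities are nondecreasing in $\kappa$. Adding $x_{n+1}^2/2$ to $f$ shows that $M_n$ and $M_n^{\rm q}$ are also nondecreasing in $n$.

The growth factors will be compared with
$$B(\kappa)=1+(\sqrt\kappa-1)^2,\qquad
S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.$$
The second function is Specht's ratio \cite{Specht}, the best constant in the reverse arithmetic-geometric mean inequality on $[1,\kappa]$. These functions behave as follows.
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
 & $\kappa\to1$ & $\kappa\to\infty$\\ \hline
$B(\kappa)-1$ & $\sim(\kappa-1)^2/4$ & $\sim\kappa$\\
$S(\kappa)-1$ & $\sim(\kappa-1)^2/8$ & $\sim\kappa/(e\log\kappa)$\\ \hline
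\end{tabular}
\end{center}

\begin{theorem}\label{main}
For all $n$ and all $\kappa>1$,
\begin{equation}\label{main-upper}
M_n(\kappa)^2\le2\kappa n^3B(\kappa)^n,\qquad M^{\rm q}_n(\kappa)^2\le2\kappa n^3S(\kappa)^n.
\end{equation}
Moreover, there is an absolute constant $c>0$ such that, for all $\kappa>1$,
$$c\le\frac{\beta(\kappa)-1}{B(\kappa)-1}\le1,\qquad
c\le\frac{\beta_{\rm q}(\kappa)-1}{S(\kappa)-1}\le1.$$
Both ratios tend to $1$ as $\kappa\to1$.
\end{theorem}

The proof occupies the next three sections and is assembled in Section \ref{assemble}.

\section{Upper estimates: cost function bounds}\label{upper-sec}

The next theorem makes no use of the law of $\Delta^t$. It therefore also covers sign descent, arbitrary update orders, and other choices of update probabilities.

\begin{theorem}\label{upper}
Let $f\in\F_{\mu,L}$. Let $x^t$ satisfy \eqref{smgd} for arbitrary $\Delta_i^t\in\{0,1\}$, and suppose that $\|G^t-\nabla f(x^t)\|_\infty\le\sigma$ for all $t$. Put $\tau=\sigma+L\alpha\sqrt n$ and $\Gamma=B(\kappa)^n$. Then
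\begin{equation}\label{upper-eq}
f(x^t)\le f(x^0)+\frac{n^2\tau^2}{2\mu}\,\Gamma\qquad\text{for all }t.
\end{equation}
If $f$ is quadratic with Hessian $A$, one may instead take
$$\Gamma=\frac{A_{11}A_{22}\cdots A_{nn}}{\det A}\le S(\kappa)^n.$$
\end{theorem}

Section \ref{upper-pf} contains the proof, and Section \ref{chain-sec} applies the theorem to the choice of $\eta$.

\subsection{Proof of Theorem \ref{upper}}\label{upper-pf}

For $J\subset[n]$, let
$$f_J(x)=\min\{f(y):\ y_i=x_i\text{ for all }i\notin J\}$$
be the cost that remains after the coordinates in $J$ have been optimized. The function $f_J$ is convex and does not depend on those coordinates. If $y$ attains the minimum, then $f_J(x+z)\le f(y+z)$ for all $z$, with equality at $z=0$. Hence $f_J$ is differentiable at $x$, and $\nabla f_J(x)=\nabla f(y)$.

\begin{lemma}\label{partial}
For either choice of $\Gamma$ in Theorem \ref{upper}, there are positive numbers $H_J$, with $H_\emptyset=1$ and $H_{[n]}^2=\Gamma$, that have the following property. Whenever $i\notin J$ and $J'=J\cup\{i\}$, there are $m\ge\mu$ and $\theta\ge0$ such that $H_{J'}^2=(1+\theta^2)H_J^2$ and, for all $x$,
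\begin{align}
|\partial_if_J(x)|^2&\ge2m\,\big(f_J(x)-f_{J'}(x)\big),\label{signal}\\
|\partial_if(x)-\partial_if_J(x)|^2&\le2m\theta^2\,\big(f(x)-f_J(x)\big).\label{leak}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ attain the minimum that defines $f_J(x)$, and put $z=x-y$ and $D=f(x)-f(y)$. The vector $z$ is supported on $J$, and $\nabla f(y)$ vanishes on $J$.

\emph{General costs.} Take $m=\mu$, $\theta=\sqrt\kappa-1$ and $H_J^2=B(\kappa)^{|J|}$. If $w$ is supported on $J'$, then
$$f(y+w)\ge f(y)+\partial_if(y)w_i+\frac\mu2w_i^2\ge f(y)-\frac{|\partial_if(y)|^2}{2\mu}.$$
This proves \eqref{signal}. Next let $\ell=L-\mu$ and $p=\nabla f(x)-\nabla f(y)-\mu z$. Since $z_i=0$, the left side of \eqref{leak} is $p_i^2$. By \eqref{coco},
$$\|p\|^2\le\ell\langle p,z\rangle,\qquad 2D\ge\mu\|z\|^2+\|p\|^2/\ell.$$
We may assume $z\ne0$ and write $\|p\|^2=r\ell^2\|z\|^2$ with $0\le r\le1$. Because $e^i$ is orthogonal to $z$,
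$$p_i^2\le\|p\|^2-\frac{\langle p,z\rangle^2}{\|z\|^2}\le r(1-r)\,\ell^2\|z\|^2.$$
On the other hand,
$$\frac{2D}{\|z\|^2}\ge\mu(1-r)+Lr=(\sqrt L+\sqrt\mu)^2\,r(1-r)+\big(\sqrt\mu\,(1-r)-\sqrt L\,r\big)^2.$$
Together these give $p_i^2\le2(\sqrt L-\sqrt\mu)^2D$, which is \eqref{leak}.

\emph{Quadratic costs.} Take $H_J^2=\prod_{j\in J}A_{jj}/\det A_{JJ}$, and let
$$m=A_{ii}-A_{iJ}A_{JJ}^{-1}A_{Ji}=\frac{\det A_{J'J'}}{\det A_{JJ}},\qquad 1+\theta^2=\frac{A_{ii}}m.$$
The Schur complement $m$ is the minimum of $w^TAw$ over vectors $w$ supported on $J'$ with $w_i=1$, so $m\ge\mu$. As a function of $x_i$, the quadratic $f_J$ has second derivative $m$, so \eqref{signal} holds with equality. The Cauchy-Schwarz inequality gives
$$(Az)_i^2\le(A_{iJ}A_{JJ}^{-1}A_{Ji})\,z^TAz=2(A_{ii}-m)D,$$
which is \eqref{leak}.
\end{proof}

A step can only go uphill in coordinates whose partial derivatives are small. The function $V$ below ignores such coordinates, in return for an offset that grows with their number.

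\begin{proof}[Proof of Theorem \ref{upper}]
Put $\rho_J=|J|\,H_J$ and
$$V(x)=\max_{J\subset[n]}\Big\{f_J(x)+\frac{\tau^2}{2\mu}\rho_J^2\Big\}.$$
Since $f_\emptyset=f$, $f_J\le f$ and $1\le H_J^2\le\Gamma$, we have $f\le V\le f+n^2\tau^2\Gamma/(2\mu)$. Thus \eqref{upper-eq} follows once we show that $V(x^{t+1})\le V(x^t)$.

Write $x=x^{t+1}$ and $u=x^{t+1}-x^t$, and let $J$ attain the maximum at $x$. Fix $i\notin J$, and take $J',m,\theta$ from Lemma \ref{partial}. We have $\rho_{J'}\ge\sqrt{1+\theta^2}\,\rho_J+1$, and therefore $\rho_{J'}^2-\rho_J^2\ge(1+\theta\rho_J)^2$. Comparing $J$ with $J'$ and with $\emptyset$ in the maximum gives
$$f_J(x)-f_{J'}(x)\ge\frac{\tau^2}{2\mu}(1+\theta\rho_J)^2,\qquad
f(x)-f_J(x)\le\frac{\tau^2}{2\mu}\rho_J^2.$$
By \eqref{signal} and \eqref{leak},
\begin{equation}\label{gap}
|\partial_if_J(x)|-|\partial_if(x)-\partial_if_J(x)|\ge\tau\sqrt{m/\mu}\ge\tau.
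\end{equation}

Suppose that $u_i\partial_if_J(x)>0$. Then \eqref{gap} gives $\sgn(u_i)\partial_if(x)\ge\tau$. This is impossible, because $\sgn(u_i)G_i^t<0$ and $|\partial_if(x)-G^t_i|\le\sigma+L\|u\|\le\tau$. So $u_i\partial_if_J(x)\le0$ for $i\notin J$, while $\partial_if_J=0$ for $i\in J$. By convexity,
$$f_J(x^t)\ge f_J(x)-\langle\nabla f_J(x),u\rangle\ge f_J(x),$$
and hence $V(x^t)\ge V(x^{t+1})$.

The bound $\Gamma\le S(\kappa)^n$ for quadratics is Specht's inequality, whose proof we recall. Scale $A$ so that its eigenvalues lie in $[1,\kappa]$, let $a$ be their mean, and put $b=\log\kappa/(\kappa-1)$. Then $\prod_iA_{ii}\le a^n$, and concavity gives $\log\lambda\ge b(\lambda-1)$ on $[1,\kappa]$. Therefore
$$\tfrac1n\log\Gamma\le\log a-b(a-1)\le b-1-\log b=\log S(\kappa).$$
\end{proof}

\subsection{Consequences for the Markov chain}\label{chain-sec}

\begin{corollary}\label{safe}
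In the setting of Theorem \ref{upper}, suppose that
$$\eta\ge\sigma+\Big(2L\big(f(x^0)-f(x^*)\big)+\kappa n^2\tau^2\Gamma\Big)^{1/2}.$$
Then $\mathcal E^t$ holds for all $t$ on every trajectory of SMGD. Moreover, every set $\mathcal R(x^0)$ is finite, and \eqref{main-upper} holds.
\end{corollary}

\begin{proof}
By \eqref{coco}, $\|\nabla f(x)\|^2\le2L(f(x)-f(x^*))$, and the first claim follows from \eqref{upper-eq}. With $\sigma=0$, Theorem \ref{upper} places $\mathcal R(x^0)$ in a sublevel set of $f$, so it is finite. Finally, let $\alpha=L=1$ and let $x^0$ be a lattice point nearest to $x^*$. Then $f(x^0)-f(x^*)\le n/8$, and $\eta_*(f)^2\le n/4+\kappa n^3\Gamma\le2\kappa n^3\Gamma$.
\end{proof}

For such $\eta$, the conditioning on $\mathcal E^t$ in \cite[Theorems 4.1 and 5.1]{AP} can be removed. For exact gradients there is also a converse.

\begin{corollary}\label{chain}
Run MGD on $f\in\F_{\mu,L}$ from any $x^0\in\alpha\Z^n$.
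\begin{enumerate}
\item If $\eta>\eta_*(f,x^0)$, then $\mathcal E^t$ always holds, and the law of $x^t$ converges to a stationary distribution whose support is the finite set $\mathcal C$.
\item If $\eta\le\eta_*(f)$, then almost surely $\|\nabla f(x^t)\|_\infty\ge\eta$ for infinitely many $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
The chain stays in the finite set $\mathcal R(x^0)$. At a point where $\|\nabla f\|_\infty<\eta$, every step has positive probability, including the empty step. In case (1), Lemma \ref{core} thus shows that $\mathcal C$ is the only recurrent class, and this class is aperiodic. In case (2), from each state some sequence of steps leads to the set $\{\|\nabla f\|_\infty\ge\eta\}$. The part of that sequence up to its first entry into the set has positive probability. A finite chain with this property visits the set infinitely often.
\end{proof}

The next example shows that the bound on the gradient errors cannot be omitted, even for least squares with two data points.

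\begin{example}
Let $\alpha=1$, $f^1=\frac12(x_1-2x_2)^2$ and $f^2=\frac12(x_2-2x_1)^2$. Their average is strongly convex. Let $G^t$ be the gradient of a uniformly chosen summand. For $j\ge1$ we have $\partial_1f^1(j,j)<0$ and $\partial_2f^2(j+1,j)<0$. So as long as $\|G^t\|_\infty<\eta$, each transition along the path $(1,1),(2,1),(2,2),(3,2),\dots$ has positive probability. The estimates are unbounded along this path. Hence, for every $\eta$, SMGD started at $(1,1)$ reaches $\|G^t\|_\infty\ge\eta$ with positive probability.
\end{example}

\section{Lower estimates: large condition numbers}\label{large-sec}

From now on $\alpha=1$. This section shows that the orders of $B(\kappa)$ and $S(\kappa)$ are correct for large $\kappa$.

\begin{theorem}\label{large}
There is an absolute constant $c>0$ such that $\beta(\kappa)\ge c\kappa$ and $\beta_{\rm q}(\kappa)\ge c\kappa/\log\kappa$ for all sufficiently large $\kappa$.
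\end{theorem}

All of our examples are recursive. The first $k-1$ coordinates are arranged so as to reverse the sign of $\partial_kf$. Then $x_k$ moves one spacing outward, and the first $k-1$ coordinates are arranged again.

\subsection{Triangular cost functions}

Let $Q$ be a positive integer, and let $R$ be an upper triangular matrix with unit diagonal and entries in $Q^{-1}\Z$. Consider
\begin{equation}\label{tri}
f(x)=\sum_{k=1}^n\psi_k(y_k),\qquad y=Rx+\frac1{2Q}(1,\dots,1)^T,
\end{equation}
where each $\psi_k$ is even, differentiable and strongly convex. Write $F_k=\psi_k'(y_k)$. This has the sign of $y_k$, and
$$\partial_kf=F_k+\sum_{j<k}R_{jk}F_j.$$
At lattice points $|y_k|\ge1/(2Q)$. A move in coordinate $k$ changes $y_k$ by $\pm1$ and does not change $y_j$ for $j>k$.

The recursion in the next lemma is that of the comparison matrix of a triangular system, see \cite[Chapter 8]{Higham}.

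\begin{lemma}\label{pump}
Suppose that $0\le a_k\le\max\{\psi_k'(1/(2Q)),\ \sum_{j<k}|R_{jk}|a_j\}$ for all $k$. Given $k$ and signs $s_1,\dots,s_k$, moves in coordinates $1,\dots,k$ lead from any lattice point to one with $s_jF_j\ge a_j$ for all $j\le k$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being empty. Put $b=\sum_{j<k}|R_{jk}|a_j$. While $s_kF_k<b$, use the inductive hypothesis to arrange $s_kR_{jk}F_j\le-|R_{jk}|a_j$ for all $j<k$. Then $s_k\partial_kf<0$, so a move increases $s_ky_k$ by one. After finitely many rounds $s_kF_k\ge b\ge0$. This also forces $s_ky_k\ge1/(2Q)$, and so $s_kF_k\ge a_k$. One more use of the inductive hypothesis sets the lower coordinates.
\end{proof}

For large $\kappa$ we add a second phase. A coordinate is first pushed far along a direction of small curvature. As it falls back, it displaces a direction of large curvature, and this produces the force that pushes the next coordinate.

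Fix an integer $P\ge2$ and numbers $\lambda,\delta>0$. Let the first $P$ columns of $R$ be $e^1,\dots,e^P$. For $k>P$, let the $k$th column be
$$e^k+\lambda e^{p(k)}+\delta e^{p(k+1)},$$
where $p(k)$ and $p(k+1)$ are distinct indices less than $k$. Assume that all difference quotients of each $\psi_k'$ lie in $[\delta^2,1]$, and put
$$g=\frac{\lambda}{4\delta},\qquad X_k=\frac{\lambda}{2Q}\,g^{k-P-1}.$$

\begin{lemma}\label{lever}
Suppose that the following hold for $P<k\le n$:
\begin{enumerate}
\item[(a)] $\psi_k'(X_k)=\delta^2X_k$;
\item[(b)] $\psi'_{p(k+1)}(\delta X_k/2)\ge\delta X_k/4$;
\item[(c)] all nonzero off-diagonal entries of columns $p(k)$ and $p(k+1)$ of $R$ lie in rows of index less than $\min\{p(k),p(k+1)\}$.
\end{enumerate}
Then a point with $F_n\ge\delta^2X_n$ can be reached from every lattice point.
\end{lemma}

\begin{proof}
Let $\{i,j\}=\{p(k),p(k+1)\}$. We first observe that $y_i$ can be given either sign $s$ by moves in coordinates below $k$ that do not change $y_j$. Indeed, while $sy_i<0$, apply Lemma \ref{pump} with $a=0$ to the coordinates $r<\min\{i,j\}$ to make all $sR_{ri}F_r\le0$. By (c), we then have $s\partial_if<0$, and the move in coordinate $i$ does not change $y_j$.

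We now prove two statements by induction on $k>P$. Each is claimed for both signs $s$ and every starting point.
\begin{itemize}
\item[$(A_k)$] Moves in coordinates below $k$ can achieve $s\lambda F_{p(k)}\ge\delta^2X_k$.
\item[$(B_k)$] Moves in coordinates up to $k$ can achieve $sy_k\ge X_k$.
\end{itemize}
Lemma \ref{pump} with $a=0$ achieves $sy_{p(P+1)}\ge1/(2Q)$, and this gives $(A_{P+1})$. In the inductive steps we treat one sign, since the other follows by reversing all signs. Write $i=p(k)$ and $j=p(k+1)$, so that
$$\partial_kf=F_k+\lambda F_i+\delta F_j.$$

\emph{$(A_k)$ implies $(B_k)$.} While $y_k<X_k$, we have $F_k<\delta^2X_k$ by (a). Arrange $\lambda F_i\le-\delta^2X_k$, and then $y_j<0$ without changing $y_i$. Now $\partial_kf<0$, so a move increases $y_k$ by one.

\emph{$(B_k)$ implies $(A_{k+1})$.} Arrange $y_k\ge X_k$ and then $y_j<0$. Thus
\begin{equation}\label{invariant}
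\delta y_k-y_j\ge\delta X_k,
\end{equation}
and moves in coordinate $k$ do not change the left side. Suppose that $F_j>-\delta X_k/4$. By (b), $y_j>-\delta X_k/2$. By \eqref{invariant}, $y_k>X_k/2$, and hence $F_k>\delta^2X_k/2$. Make $y_i>0$ without changing $y_j$ or $y_k$. Then $\partial_kf>\delta^2X_k/4$, so a move in coordinate $k$ lowers $y_j$ by $\delta$. We repeat this until $F_j\le-\delta X_k/4$, which is the same as $-\lambda F_{p(k+1)}\ge\delta^2X_{k+1}$.

The lemma follows from $(B_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{large}}

Both examples below satisfy $\|R-I\|\le1/2$. Hence $f\in\F_{\delta^2/4,\,9/4}$, which corresponds to the condition number $9/\delta^2$. Also $\nabla f=R^TF$, so $\|\nabla f\|_\infty\ge|F_n|/(2\sqrt n)$. Lemma \ref{lever} therefore gives
\begin{equation}\label{lever-eta}
\eta_*(f)\ge\frac{\delta^2\lambda}{4Q\sqrt n}\,g^{n-P-1}.
\end{equation}

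\emph{General costs.} For an integer $g\ge64$, take
$$P=3,\qquad p(k)=k-3,\qquad \lambda=1/4,\qquad Q=16g,\qquad \delta=1/Q.$$
Then $\|R-I\|\le\lambda+\delta\le1/2$. For every $k\ge1$, let $\psi_k'$ have slope $\delta^2$ on $[-X_k,X_k]$ and slope one elsewhere. Condition (a) is clear. Condition (b) holds because
$$\psi_{k-2}'(\delta X_k/2)\ge\delta X_k/2-X_{k-2}=(\delta/2-g^{-2})X_k\ge\delta X_k/4.$$
Condition (c) holds because the off-diagonal entries of columns $k-3$ and $k-2$ lie in rows of index at most $k-4$. By \eqref{lever-eta}, $\beta(\kappa)\ge g^2$ whenever $\kappa\ge(48g)^2$. Choosing $g=\lfloor\sqrt\kappa/48\rfloor$ proves the first claim.

\emph{Quadratic costs.} Now no $\psi_k$ can have both small and large curvature, so a few stiff coordinates are shared by all the others. For positive integers $d$ and $g$, take
$$n=(d^2+1)P,\qquad \lambda=1/(4d),\qquad Q=16dg,\qquad\delta=1/Q.$$
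Let $p(k)\in[P]$ be congruent to $k$ modulo $P$. Let $\psi_k(y)=y^2/2$ for $k\le P$, and $\psi_k(y)=\delta^2y^2/2$ for $k>P$. Conditions (a), (b) and (c) are immediate.

We have $R-I=\lambda E+\delta E'$, where in each of the matrices $E$ and $E'$ the nonzero rows are indicators of disjoint sets of size $d^2$. Hence $\|R-I\|\le(\lambda+\delta)d\le1/2$. Letting $P\to\infty$ in \eqref{lever-eta}, and using the monotonicity of $M_n^{\rm q}$ in $n$, gives
$$\beta_{\rm q}(\kappa)\ge g^{2d^2/(d^2+1)}\qquad\text{whenever }\kappa\ge(48dg)^2.$$
Choose $d=\lceil\sqrt{\log\kappa}\,\rceil$ and $g=\lfloor\sqrt\kappa/(48d)\rfloor$. Then $g^{2/(d^2+1)}\le\kappa^{1/\log\kappa}=e$, and so $\beta_{\rm q}(\kappa)\ge g^2/e\ge c\kappa/\log\kappa$ for large $\kappa$. \qed

\section{Lower estimates: condition numbers near one}\label{small-sec}

Exponential growth persists for arbitrarily well-conditioned costs, and here the upper estimates are attained to leading order.

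\begin{theorem}\label{small}
As $\kappa\to1$,
$$\beta_{\rm q}(\kappa)-1\sim\frac{(\kappa-1)^2}8,\qquad\beta(\kappa)-1\sim\frac{(\kappa-1)^2}4.$$
\end{theorem}

In view of \eqref{main-upper}, only the lower bounds remain to be proved.

\subsection{Proof of Theorem \ref{small} for quadratic costs}

Call an orthogonal matrix \emph{flat} if all of its entries have the same modulus. Kronecker products of normalized Hadamard matrices of orders $2$ and $12$ give flat matrices of every order in $\mathcal H=\{2^a12^b:a,b\ge0\}$. Since $\log12/\log2$ is irrational, the ratios of consecutive elements of $\mathcal H$ tend to one.

\emph{Step 1: a profile.} Fix $0<\Sigma_0<1/\sqrt2$. For positive numbers $r_1,\dots,r_q$, put
$$\Sigma=\frac1{\sqrt q}\sum_{i=1}^q\sqrt{r_i}\,e^{-(r_1+\dots+r_i)}.$$
The choice $r_i=\frac12\log\frac{q+2-i}{q+1-i}$ gives
$$\Sigma=\frac1{\sqrt{2q(q+1)}}\sum_{j=1}^q\sqrt{j\log(1+1/j)},$$
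which tends to $1/\sqrt2$ as $q\to\infty$. Fix a power of two $q$ for which this exceeds $\Sigma_0$. For small $\gamma>0$, each $r_i$ is close to an element of $\gamma\mathcal H$. We can therefore fix $\gamma>0$ and $t_1,\dots,t_q\in\mathcal H$ such that $\Sigma>\Sigma_0$ for $r_i=\gamma t_i$. From now on $\Sigma$ denotes this value.

\emph{Step 2: the matrix.} Let $t_0\in\mathcal H$ be large, and put
$$m=2q\,t_0t_1\cdots t_q,\qquad\Lambda=t_1+\dots+t_q,\qquad\varepsilon=\Sigma_0^{-1}\sqrt{2\gamma/m}.$$
Let $h_1,\dots,h_{2q}$ be the columns of a flat matrix of order $2q$. Let $K_i$ be a flat matrix of order $t_i$, with columns $v_{i,j}$. Each $\ell\in[\Lambda]$ has a unique expression $\ell=t_1+\dots+t_{i-1}+j$ with $i\in[q]$ and $j\in[t_i]$. Define the $m\times m$ matrix
$$W_\ell=(h_ih_{q+i}^T)\otimes K_0\otimes\dots\otimes K_{i-1}\otimes(v_{i,j}v_{i,j}^T)\otimes K_{i+1}\otimes\dots\otimes K_q.$$
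It has norm one, and all of its entries have modulus $(2qt_im)^{-1/2}$. Moreover, $W_\ell W_{\ell'}=0$ for all $\ell,\ell'$, and $W_\ell^TW_{\ell'}=W_\ell W_{\ell'}^T=0$ for $\ell\ne\ell'$.

Choose $c_\ell\in[\varepsilon\Sigma_0/\Sigma,\varepsilon]$ so that $c_\ell W_\ell$ has rational entries, and let $Q$ be a common denominator. Let $Z$ be the $N\times N$ matrix with ones on the superdiagonal and zeros elsewhere. In dimension $n=Nm$, set
$$U=\sum_{\ell=1}^\Lambda c_\ell\,Z^\ell\otimes W_\ell,\qquad R=I+U.$$
The $2\Lambda$ summands of $U+U^T$ have mutually orthogonal column spaces and mutually orthogonal row spaces. Hence $\|U\|\le\varepsilon$ and $\|U+U^T\|\le\varepsilon$. Let $f$ be given by \eqref{tri} with $\psi_k(y)=y^2/2$. Its Hessian $R^TR$ has spectrum in $[1-\varepsilon,\,1+\varepsilon+\varepsilon^2]$.

\emph{Step 3: growth.} For $k$ in the $b$th block of $m$ coordinates, put $a_k=e^{\gamma(b-\Lambda)}/(2Q)$. If $b\le\Lambda$, then $a_k\le1/(2Q)$. If $b>\Lambda$, then
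$$\frac1{a_k}\sum_{j<k}|R_{jk}|a_j\ge\frac{\varepsilon\Sigma_0}{\Sigma}\sum_{i=1}^q\frac{t_im}{\sqrt{2qt_im}}\,e^{-\gamma(t_1+\dots+t_i)}=\varepsilon\Sigma_0\sqrt{\frac m{2\gamma}}=1.$$
By Lemma \ref{pump}, $\mathcal C$ contains a point with $y_n\ge a_n$. There $\|\nabla f\|=\|R^Ty\|\ge\sqrt{1-\varepsilon}\,a_n$. The numbers $Q$, $m$ and $\Lambda$ do not depend on $N$, so letting $N\to\infty$ gives
$$\beta_{\rm q}\Big(\frac{1+\varepsilon+\varepsilon^2}{1-\varepsilon}\Big)\ge e^{2\gamma/m}\ge1+\Sigma_0^2\varepsilon^2.$$
As $t_0$ runs through $\mathcal H$, the values of $\varepsilon$ tend to zero and their consecutive ratios tend to one. Since $\beta_{\rm q}$ is nondecreasing,
$$\liminf_{\kappa\to1}\frac{\beta_{\rm q}(\kappa)-1}{(\kappa-1)^2}\ge\frac{\Sigma_0^2}4.$$
Letting $\Sigma_0\to1/\sqrt2$ completes the proof. \qed

\subsection{Proof of Theorem \ref{small} for general costs}

In the quadratic example, a coordinate is coupled at all times both to those that push it and to those that it pushes. A general cost can keep most of these couplings switched off, and this gains the factor of two.

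Fix $T\ge1$, let $\Lambda$ be a large integer, and put $\gamma=T/\Lambda$. In this proof, implied constants and the meaning of ``large'' may depend on $T$ but not on $n$. By translation we may work on the lattice $(\Z+\frac12)^n$.

\emph{Step 1: nearly orthogonal sign patterns.} Put $a_k=\frac12e^{\gamma(k-\Lambda)}$, so that $a_k\ge\frac12e^{-T}$. For $\Lambda<k\le n$, put $\rho_k=(a_{k-\Lambda}^2+\dots+a_{k-1}^2)^{1/2}$. The ratio $\theta=a_k/\rho_k$ does not depend on $k$, and
\begin{equation}\label{theta}
\theta^2=\frac{e^{2\gamma}-1}{1-e^{-2T}}=O(1/\Lambda).
\end{equation}
Let $h^k$ be a unit vector with $h^k_j=\pm a_j/\rho_k$ for $k-\Lambda\le j<k$, and $h^k_j=0$ otherwise. Note that $|h^k_j|\le\theta$.

We choose the signs at random, using one independent uniform sign for each value of the pair $(k\bmod\Lambda,\,k-j)$. If $0<k'-k<\Lambda$, then Hoeffding's inequality gives
$$\mathbb P\big[|\langle h^k,h^{k'}\rangle|>\sqrt\theta\,\big]\le2e^{-1/(2\theta)}.$$
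There are at most $\Lambda^2$ distinct such events, so for large $\Lambda$ some choice of signs avoids them all. Fix this choice. Any two of the unit vectors $h^k,e^k$, $k>\Lambda$, then have inner product at most $\sqrt\theta$ in modulus. They are orthogonal if their indices differ by more than $\Lambda$.

\emph{Step 2: the couplings.} Let $\omega:\R\to[0,1]$ be a fixed smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\Psi(0,0)=0$ and
$$\Psi(u,v)=uv\;\omega\Big(\frac{\log(u^2+v^2)}{2T+4}\Big).$$
This function is smooth and compactly supported. It vanishes on the disc of radius $r_0=e^{-2T-4}$, and it equals $uv$ at radii between $e^{-T-2}$ and $e^{T+2}$. In its Hessian, the terms that contain a derivative of $\omega$ are bounded by an absolute constant times $1/T$. Hence $\|\nabla^2\Psi\|\le1+C_0/T$ for an absolute constant $C_0>0$.

Put $D=\max\{1,\sup\|\nabla\Psi\|\}$ and $\varepsilon=(1+1/T)\theta$. For $K\subset\{\Lambda+1,\dots,n\}$, define
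$$f^K(x)=\frac12\|x\|^2+\varepsilon\sum_{k\in K}\phi_k(x),\qquad
\phi_k(x)=\rho_k^2\,\Psi\Big(\frac{\langle h^k,x\rangle}{\rho_k},\frac{x_k}{\rho_k}\Big).$$
Let $\tilde f$ be the function that corresponds to the full index set. We use it only on the finite box
$$\mathcal B=\{x\in(\Z+\tfrac12)^n:\ |x_k|\le3Da_k+1\text{ for all }k\},$$
where $|x_k|=O(a_k)$.

\emph{Step 3: few couplings are active.} For $x\in\mathcal B$, let
$$K(x)=\{k>\Lambda:\ |\langle h^k,x\rangle|\ge r_0\rho_k/2\}.$$
Since $|x_k|/\rho_k=O(\theta)<r_0/2$, the function $\phi_k$ vanishes near $x$ unless $k\in K(x)$.

Suppose that $N\ge1$ elements of $K(x)$ lie in $[k_0,k_0+2\Lambda]$, where $k_0$ is the least of them. A suitably signed sum $z$ of the corresponding vectors $h^k$ satisfies
$$\langle z,x\rangle\ge Nr_0\rho_{k_0}/2,\qquad\|z\|^2\le N+N^2\sqrt\theta.$$
The restriction of $x$ to the support of $z$ has norm $O(\rho_{k_0})$. By the Cauchy-Schwarz inequality, $1/N+\sqrt\theta$ is bounded below by a positive constant that depends only on $T$. So for large $\Lambda$, every interval of length $2\Lambda$ contains $O(1)$ elements of $K(x)$.

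Now let $x,x'\in\mathcal B$ and $K=K(x)\cup K(x')$. Each row of the Gram matrix of $\{h^k,e^k:k\in K\}$ has $O(1)$ nonzero entries, so this matrix has norm at most $1+O(\sqrt\theta)$. Thus, at every point of $\R^n$ and for every $w$,
$$\Big|\sum_{k\in K}w^T\nabla^2\phi_k\,w\Big|\le\Big(1+\frac{C_0}T\Big)\sum_{k\in K}\big(\langle h^k,w\rangle^2+w_k^2\big)\le\Big(1+\frac{2C_0}T\Big)\|w\|^2.$$
Hence $f^K\in\F_{1-\varepsilon',1+\varepsilon'}$, where $\varepsilon'=(1+2C_0/T)\varepsilon<1$. The function $f^K$ has the same values and gradients as $\tilde f$ at $x$ and $x'$. By Lemma \ref{interp}, there is a single $f\in\F_{1-\varepsilon',1+\varepsilon'}$ with $\nabla f=\nabla\tilde f$ on $\mathcal B$. This is our cost function.

\emph{Step 4: the recurrent class.} For $x\in\mathcal B$,
\begin{equation}\label{force}
\partial_kf(x)=x_k+\Big(1+\frac1T\Big)a_k\,\partial_2\Psi\Big(\frac{\langle h^k,x\rangle}{\rho_k},\frac{x_k}{\rho_k}\Big)+E_k(x),
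\end{equation}
where the middle term is absent for $k\le\Lambda$. The remainder $E_k$ comes from the $O(1)$ indices $k'\in K(x)$ with $k<k'\le k+\Lambda$. Each contributes at most $\varepsilon D\rho_{k'}|h^{k'}_k|=\varepsilon Da_k$ in modulus. So $|E_k(x)|<a_k/T$ for large $\Lambda$.

In particular, $|\partial_kf(x)-x_k|<3Da_k$. A coordinate with $|x_k|\ge3Da_k$ therefore cannot increase in modulus, and no step leaves $\mathcal B$. Since $\mathcal B$ is nonempty, Lemma \ref{core} gives $\mathcal C\subset\mathcal B$.

We claim that, from any point of $\mathcal B$, moves in coordinates $1,\dots,k$ can bring $x_1,\dots,x_k$ to any values $\xi_j\in\Z+\frac12$ with $|\xi_j|<a_j+1$. We use induction on $k$. It suffices to show that if $x_k\ne\xi_k$, then the lower coordinates can be arranged so that $x_k$ moves in the direction $s=\sgn(\xi_k-x_k)$. Note that
$$sx_k\le|\xi_k|-1<a_k.$$
If $k\le\Lambda$, then $a_k\le\frac12$. Thus $sx_k\le-\frac12$, and \eqref{force} gives $s\partial_kf<0$.

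If $k>\Lambda$, let $\bar a_j$ be the element of $\Z+\frac12$ in $[a_j,a_j+1)$. Use the inductive hypothesis to set $x_j=-s\,\sgn(h^k_j)\,\bar a_j$ for $k-\Lambda\le j<k$. Then $u=\langle h^k,x\rangle/\rho_k$ satisfies $1\le-su\le1+2e^T$, while $|x_k|/\rho_k\le1$. In this region $\partial_2\Psi=u$, and \eqref{force} gives
$$s\partial_kf<a_k-(1+1/T)a_k+a_k/T=0.$$
This proves the claim.

\emph{Step 5: growth.} By the claim, $\mathcal C$ contains two points at distance at least $2a_n$. By strong convexity, $\|\nabla f\|\ge(1-\varepsilon')a_n$ at one of them. Letting $n\to\infty$ and using \eqref{theta} gives
$$\beta\Big(\frac{1+\varepsilon'}{1-\varepsilon'}\Big)\ge e^{2\gamma}=1+\frac{1-e^{-2T}}{(1+2C_0/T)^2(1+1/T)^2}\,(\varepsilon')^2.$$
As $\Lambda\to\infty$, the values of $\varepsilon'$ tend to zero and their consecutive ratios tend to one. Using the monotonicity of $\beta$ and then letting $T\to\infty$, we obtain
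$$\liminf_{\kappa\to1}\frac{\beta(\kappa)-1}{(\kappa-1)^2}\ge\frac14.$$
This completes the proof. \qed

\subsection{Proof of Theorem \ref{main}}\label{assemble}

Corollary \ref{safe} gives \eqref{main-upper}, and hence $\beta\le B$ and $\beta_{\rm q}\le S$. By Theorem \ref{small}, both ratios tend to one as $\kappa\to1$, so they exceed $1/2$ on some interval $(1,\kappa_1]$. By Theorem \ref{large}, they are bounded below by a positive constant on some interval $[\kappa_2,\infty)$. On $[\kappa_1,\kappa_2]$ the denominators are bounded, and the numerators are at least their positive values at $\kappa_1$. \qed

\section{Conclusion}

For smooth strongly convex costs and bounded gradient errors, a finite normalizer keeps SMGD unbiased forever. With exact gradients, the chain then settles on a finite set that contains every lattice minimizer. For each $\kappa>1$ this set can have exponentially large diameter, so a fixed-point format that holds every iterate can need on the order of $n$ bits per weight.

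The far points are visited almost surely, but rarely. Averaging \cite[Corollary 6.4]{AP} over the stationary distribution gives $\mathbb E\|x-x^*\|^2\le\kappa^2\alpha^2n/4$. Our lower bounds therefore do not predict large excursions in a training run of ordinary length. They show that a general analysis over an infinite horizon, with a normalizer of polynomial size, has to allow for truncation.

We have not determined $\beta(\kappa)$ or $\beta_{\rm q}(\kappa)$ exactly for any fixed $\kappa>1$. Other open directions are to find how long the large excursions take, and to decide which mini-batch estimators admit a finite critical normalizer.

\end{document}
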